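# Lower Bounds for Linear and Dynamic Programming in the Segmentation and Calling of Copy-Number Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigaill, Miele and Picard find the best segmentation of a profile of length $n$ into $K$ segments, each called at one of $P$ given levels, by a Dynamic Programming (DP) recursion of size $\mathcal O(KPn)$. We prove unconditional lower bounds for every linear formulation of this problem whose constraints do not depend on the data, and hence for every fixed $(\min,+)$ recursion over the segmentations. They hold for the Gaussian cost on scalar data as soon as $K\ge19$. For any three or more levels and $n\ge2K$ the size is $\Omega(Kn)$. For suitably chosen levels and $n\ge 2KP$ it is $\Omega(KPn)$, which matches the recursion up to a constant factor. When the variance is small enough, both bounds survive an additive error of $K\log P$. For unrestricted algorithms on a real RAM and fixed $P\ge3$, we show that the optimal costs for $1$ to $K$ segments can be sped up by exactly the same exponent as $(\min,+)$-convolution. A recent result then gives expected time $\mathcal O(nK^{0.999})$.

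**Keywords:** DNA copy number · Dynamic Programming · Segmentation · Extended formulations · Sum-free sets

## 1 Introduction

A copy-number profile is usually summarized by cutting it into segments and calling each segment at one of a few levels, typically a loss, a normal state and a gain. The segmentation/clustering model [15] does both at once, through a DP step that is quadratic in the length $n$ of the profile. Rigaill, Miele and Picard [17] replaced its mixture cost by a classification cost. They lose at most $K\log P$ in log-likelihood and obtain a recursion with $\mathcal O(KPn)$ operations. A similar recursion decodes hidden Markov models under a constraint on the number of segments [18]. It is natural to ask whether the whole table, indexed by position, level and number of segments, is needed. With two levels it is not, since binary sequences with a bounded number of changes have a linear description of size $\mathcal O(n)$ [5,6].

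The closest lower bounds that we know of concern the Viterbi algorithm [2] and shortest paths with a bounded number of edges [13]. Both use graphs with freely chosen weights, whereas a profile offers one number per position and allows every transition. Both are also conditional, on hypotheses that Alman and Vassilevska Williams have now refuted [1]. Unconditional bounds are known for the $(\min,+)$ recursions [11] and the linear programs [3,7,19] of various other problems. For segmentation and calling we know of none that is superlinear in $n$.

We give two results. The first concerns linear programs in which the data enter only through the objective, a class that contains the recursions of [15,17]. For $K\ge19$ and $n\ge2K$, they need $\Omega(Kn)$ inequalities for every choice of three or more levels. For $n\ge2K(P-2)$ and suitable levels they need $\Omega(KPn)$, with no logarithmic loss (Theorem 3.1). At small variance the same bounds hold if the error $K\log P$ is allowed. The second result concerns arbitrary algorithms on a real RAM. For fixed $P\ge3$ and $0<\kappa<1$, the optimal costs for $1$ to $K$ segments can be found in time $\mathcal O(nK^{1-\kappa})$ if and only if $(\min,+)$-convolution of length $L$ takes time $\mathcal O(L^{2-\kappa})$ (Theorem 4.1). By [1], the running time of [17] can therefore be improved by a power of $K$, although the size of its recursion cannot.

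The lower bound has two main ingredients. The factor $Kn$ comes from a random sum-free set under which every ordered set of lattice points has $\mathcal O(1)$ isolated points on average. The factor $P$ comes from placing the levels on separated scales, so that a set of inequalities cannot be reused from one level to the next.

## 2 Linear Formulations of Segmentation/Clustering

We fix $n$, $K\le n$, a variance $\sigma^2$ and $P$ distinct real levels $\mu_1,\dots,\mu_P$. A *called segmentation* $s$ is a partition of $\{1,\dots,n\}$ into $K$ intervals, with one level for each interval. Adjacent intervals may have the same level. If $u_t$ is the level at position $t$, the cost of $s$ on a profile $y\in\mathbb R^n$ is

$$C_y(s)=\sum_t (y_t-u_t)^2/2\sigma^2 .$$

Let $\widetilde C_y(s)$ be the smallest cost among the called segmentations with the same breakpoints as $s$, and let $\mathrm{OPT}(y)=\min_s C_y(s)$. With equal mixture weights, $\widetilde C_y$ is the classification cost of [17] up to an additive constant. We will mostly work with the *reduced cost*

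$$c_y(s)=\sum_t (u_t^2-2y_tu_t)=2\sigma^2C_y(s)-\sum_t y_t^2 .$$

The following definition adapts those of [3,7]. A *linear formulation of size $N$ and tolerance $E\ge0$* consists of

- a polyhedron $Q$, in any dimension, given by $N$ linear inequalities and any number of equations;
- a point $v_s\in Q$ for each called segmentation $s$;
- an affine function $\ell_y$ for each profile $y$,

such that for all $y$ and $s$

$$\ell_y\ge \mathrm{OPT}(y)-E\ \text{ on } Q,\qquad \widetilde C_y(s)-E\le \ell_y(v_s)\le C_y(s)+E. \tag{1}$$

Minimizing $\ell_y$ over $Q$ then gives $\mathrm{OPT}(y)$ to within $E$. The polyhedron may depend on the levels and on $\sigma$, and the objective may depend on $y$ in an arbitrary way.

### 2.1 Dynamic Programming Algorithms as Linear Programs

The linearized recursion [17, Algorithm 2] computes a shortest path in an acyclic graph with nodes $(k,t)$ and $(k,t,p)$. Node $(k,t,p)$ is entered from $(k,t-1,p)$ and from $(k-1,t-1)$ at cost $(y_t-\mu_p)^2/2\sigma^2$, and it leads to $(k,t)$ at no cost. Paths from $(0,0)$ to $(K,n)$ are the called segmentations. The unit flows between these two nodes thus give a formulation of size at most $3KPn$ and tolerance $0$.

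The quadratic recursion [17, Algorithm 1] gives a formulation in the same way, with one arc per segment and per value of $k$. With equal weights, its tolerance is $0$ for the classification cost and $K\log P$ for the mixture cost. With positive weights $\pi_p$, both costs have tolerance $K\max_p\log(1/\pi_p)$.

More generally, consider a fixed circuit of $N$ binary gates $\min$ and $+$ whose inputs are any functions of $y$. Distributing $+$ over $\min$ writes its output as a minimum of sums of inputs. Suppose that these sums are the functions $y\mapsto C_y(s)$. As in [14], send a unit of flow from the output towards the inputs, with each $\min$ gate splitting its flow between its arguments and each $+$ gate passing its flow to both. The sum of the inputs weighted by their flows is at least the output, and each of the sums above comes from such a flow. We get a formulation of size $2N$ and tolerance $0$.

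### 2.2 A Family of Hard Profiles

We treat two settings together. Each has $M$ *central* levels $\lambda_1>\dots>\lambda_M=0$, whose nearest other levels are $\nu_-<0<\nu_+$.

- **Setting A.** The $P\ge3$ levels are arbitrary. Translating the data and the levels, we assume that $0$ is a level and is neither the smallest nor the largest. Here $M=1$.
- **Setting B.** The levels are $\nu_\pm=\pm1$ and $M=P-2$ central levels close to $0$, to be chosen below.

Assume $K\ge19$ and $n\ge2KM$. Write $K=16L+3+R$ with $L\ge1$ and $0\le R\le15$, and let $H=\lfloor n/32L\rfloor\ge1$. A *cell* consists of four consecutive positions. From left to right we lay out

- a *prefix* of $R$ positions,
- $M$ *short blocks* of $2L-1$ cells each,
- $H$ *long blocks* of $4L-1$ cells each.

The prefix and each block are followed by one *gap* position. This uses at most $R+1+8LM+16LH\le KM+n/2\le n$ positions, and all remaining positions are gaps. The other positions carry a value $\nu_t\in\{\nu_+,\nu_-\}$, which alternates along the prefix and along each block.

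Number the cell boundaries of each block from $0$. Some of them are marked.

- In short block $m\in\{1,\dots,M\}$, boundary $0$ is an *entry*. For $0\le k\le2L-2$, boundary $k+1$ is the *exit* $(m,k)$.
- In long block $q\in\{0,\dots,H-1\}$, for $0\le d<L$, boundary $d$ is the *entry* $i=qL+d$, and boundary $4L-1-d$ is the *exit* $j=d-qL$.

Let $Z\subset\mathbb Z^2$ be the set of pairs $(i,j)$ formed by an entry and an exit of the same long block. Such a pair has $0\le i+j\le2L-2$ and encloses $4L-1-(i+j)$ cells. Put $X=\{1,\dots,M\}\times Z$. As $H\ge n/64L$ and $K\le34L$,

$$|X|=MHL^2\ge KMn/2176. \tag{2}$$

A *spike* is a one-point segment $\{t\}$ with level $\nu_t$. A *run* is a maximal sequence of consecutive spikes in a block, and a segment is *central* if its level is central. A called segmentation is *regular*, with index $(m,i,j)\in X$, if it consists of the following, in order:

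1. $R$ spikes on the prefix, then a central segment;
2. a run in short block $m$, from its entry to the exit $(m,i+j)$;
3. a central segment, called the *middle* segment;
4. a run from entry $i$ to exit $j$, then a last central segment.

The two runs cover $4L$ cells, so there are $K$ segments in all. The central segments are those that contain a gap, so the breakpoints determine the index.

**Lemma 2.1.** *Replace all central levels by $0$. There is a profile $y^1$ for which the minimizers of the reduced cost are exactly the regular segmentations. It vanishes on the gaps, and in Setting B it sums to zero on each cell.*

*Proof.* Let $y^0_t=0$ on the gaps and $y^0_t=(\nu_t^2+\gamma)/2\nu_t$ elsewhere. The reduced cost of position $t$ at level $\nu_t$ is $-\gamma$. At any other nonzero level $\mu$ it equals $\mu^2$ on a gap, and elsewhere it tends to $\mu(\mu-\nu_t)>0$ as $\gamma\to0$. Fix $\gamma>0$ so that all these other costs are at least $3\gamma$.

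Consider a segment at a level $\mu\ne0$ that is not a spike. If $a$ of its positions have $\nu_t=\mu$, then at least $\max(1,a-1)$ do not, and $3\max(1,a-1)-a\ge1$. Under $y^0$, therefore,

$$\text{a spike costs }-\gamma,\quad\text{a central segment costs }0,\quad\text{any other segment costs at least }\gamma. \tag{3}$$

Regular segmentations cost $-\gamma(K-3)$. A minimizer thus has at least $K-3$ spikes, and at least $16L$ of them lie outside the prefix. No block is that long, so two blocks contain spikes. The first gap, a gap between these two blocks and position $n$ then lie in three distinct segments that are not spikes. It follows that these three segments are central and that all the others are spikes. In particular, regular segmentations are minimizers, and every minimizer has exactly two runs.

We now break the ties. Give each cell boundary a potential: $-1$ for an entry, $+1$ for an exit and $0$ otherwise. If a cell has potentials $U$ on its left and $U'$ on its right, give its positions the bonuses $\omega_t=-U/2,-U/2,U'/2,U'/2$. Give the three cuts inside the cell the potentials $U/2,0,U'/2$. The bonus of a run is then its final potential minus its initial potential. This is at most $2$, with equality only for a run from an entry to an exit. Give bonus $1$ to each position of the prefix.

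Set $y^1_t=y^0_t+\eta\,\omega_t/2\nu_t$ off the gaps, which lowers the cost of the spike at $t$ by $\eta\omega_t$. For small $\eta>0$, the new minimizers are the old minimizers whose spikes have the largest total bonus. That bonus is $R+4$, and it is reached exactly when the whole prefix consists of spikes and both runs go from an entry to an exit. The runs then cover $4L$ cells together. Such a run has at most $2L-1$ cells in a short block and at least $2L+1$ in a long block. Hence there is one of each kind, and the segmentation is regular.

In Setting B, the first two values of $y^1$ in a cell are opposite, and so are the last two. ∎

Let $c_0$ be the minimum in Lemma 2.1. Let $t_{m,k}$ be the last position before the exit $(m,k)$, and $e_i$ the last position before the entry $i$. The middle segment has length $e_i-t_{m,k}\ge1$, where $k=i+j$. We now let the central levels take their actual values.

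**Lemma 2.2.** *Let $f_{m,k}$ and $g_i$ be affine functions of one variable, and let $h_j$ be constants. There is a vector $\delta$, linear in their coefficients, with the following property. For $y=y^1+\delta$, every regular $s$ with index $(m,i,j)$ and middle level $\lambda$ satisfies*

$$c_y(s)-c_0\ \ge\ (e_i-t_{m,k})\lambda^2+f_{m,k}(\lambda)+g_i(\lambda)+h_j,\qquad k=i+j,$$

*with equality when the other two central segments have level $0$.*

*Proof.* In Setting B, first add to $y^1$ the vector whose partial sum up to $\tau$ is half the slope of $f_{m,k}$ for $\tau=t_{m,k}$, minus half the slope of $g_i$ for $\tau=e_i$, and $0$ for every other $\tau$. The prefix is unchanged. Central segments are unions of gaps and cells, so $y^1$ sums to zero on them. The middle segment now has the required quadratic and linear terms. The other two central segments have sum zero, so each costs its length times the square of its level. The cost of a run has changed by a term depending on its entry plus a term depending on its exit. In Setting A we skip this step, since central segments have level $0$ and cost $0$.

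Next, adding $-a/8\nu_t$ to the four positions of a cell raises the total cost of their spikes by $a$. In Setting B it also preserves the sum over the cell, so in both settings no central segment changes cost. Given a function $U$ on cell boundaries, do this in each cell with $a=U(\text{right})-U(\text{left})$. The cost of each run increases by $U(\text{exit})-U(\text{entry})$. All marked boundaries are distinct, so we can choose $U$ to cancel the effect of the first step on the runs and to add $f_{m,k}(0)$, $g_i(0)$ and $h_j$. ∎

A set $S\subset\mathbb Z$ is *sum-free* if $a,b\in S$ implies $a+b\notin S$. For such a set define

$$G_S(i,j)=2-\mathbf 1_S(i)-\mathbf 1_S(j)-\mathbf 1_S(i+j)\in\{0,1,2\}.$$

Since $0\notin S$, we have $G_S(0,0)=2$. For a small $\rho>0$ we define scales $D_1>\dots>D_M$ and the central levels by

$$D_1=\rho,\qquad \lambda_m=\rho D_m\ \text{ and }\ D_{m+1}=\lambda_m^2/4\quad(m<M),\qquad\lambda_M=0.$$

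For $x=(m,z)\in X$, let $s_x$ be the regular segmentation with index $x$ whose middle level is $\lambda_m$ and whose other central levels are $0$.

**Lemma 2.3.** *For all small enough $\rho$ the following holds. For every $x=(m,z)\in X$ and every sum-free $S$ there is a profile $y=y(x,S)$ such that*

- *(a) $c_y(s)\ge c_0$ for every called segmentation $s$;*
- *(b) $c_y(s)\ge c_0+2D_m$ if $s$ has the same breakpoints as $s_x$;*
- *(c) $c_y(s_{x'})\le c_0+\rho D_{m'}+D_mG_S(z'-z)$ for every $x'=(m',z')\in X$;*
- *(d) $c_y(s_{x'})=c_0$ if $z'=z$ and $m'<m$.*

*Proof.* Write $z=(i,j)$, $z'=(i',j')$, $k=i+j$ and $k'=i'+j'$. With brackets denoting indicators, put

$$\begin{aligned}\Phi(x',\lambda)={}&(e_i-t_{m',k'})(\lambda-\lambda_{m'})^2+[i'\ne i]\big((e_{i'}-e_i)\lambda^2+\rho\lambda\big)\\&+D_m\big(G_S(z'-z)-2[k'=k,\ m'<m]\big).\end{aligned}$$

The coefficient of $\lambda^2$ is $e_{i'}-t_{m',k'}$. The rest has the form $f_{m',k'}(\lambda)+g_{i'}(\lambda)+h_{j'}$, with coefficients $\mathcal O(n\rho)$. Let $y$ be the profile given by Lemma 2.2.

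As $\rho\to0$, the central levels tend to $0$ and $y$ tends to $y^1$, uniformly in $x$ and $S$. By Lemma 2.1, for small $\rho$ every segmentation that is not regular has reduced cost at least $c_0+2\rho\ge c_0+2D_m$. It remains to study $\Phi$ at the central levels, which lie in $[0,\rho^2]$. Take $\rho\le1/(n+1)$. The first term of $\Phi$ is at least $(\lambda-\lambda_{m'})^2$, and for $i'\ne i$ the second lies between $\lambda^2$ and $\lambda$.

The third term is at least $-2D_m$. It is negative only if $k'=k$, $m'<m$ and $z'\ne z$, which forces $i'\ne i$. In that case the first two terms add up to at least

$$(\lambda-\lambda_{m'})^2+\lambda^2\ge\lambda_{m'}^2/2=2D_{m'+1}\ge2D_m .$$

Thus $\Phi\ge0$, which proves (a). For $x'=x$ the third term is $2D_m$, which proves (b). Taking $\lambda=\lambda_{m'}\le\rho D_{m'}$ gives (c) and (d). ∎

### 2.3 A Bound on the Number of Isolated Points

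Let $z_1,z_2,\dots$ be a finite sequence of distinct points of $\mathbb Z^2$. We say that $z_h$ is *isolated* for $S$ if $G_S(z_l-z_h)\ne0$ for all $l<h$.

The random set below starts from the middle-third construction of Erdős [9]. We amplify it with the following case of Finner's inequality [10]. Suppose that each of the events $A_1,\dots,A_q$ is determined by a subset of a finite family of independent random variables, and that each variable belongs to exactly three of these subsets. Then $\Pr(\bigcap_pA_p)\le\prod_p\Pr(A_p)^{1/3}$.

**Theorem 2.4.** *There is a random sum-free set $S\subset\mathbb Z$ such that, in every finite sequence of distinct points of $\mathbb Z^2$, the expected number of isolated points is at most $C_0=10\cdot6^{140}$.*

*Proof.* For each three-element subset $\tau$ of $\{1,\dots,7\}$, draw $\theta_\tau$ uniformly and independently in $\mathbb R/\mathbb Z$. Each index $p$ belongs to $15$ such subsets. Let

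$$S=\bigcup_{p=1}^7\big\{a\in\mathbb Z:\ a\theta_\tau\in(\tfrac13,\tfrac23)\text{ for all }\tau\ni p\big\}.$$

Any three indices, distinct or not, lie in a common $\tau$. The sum of two points of the arc $(\frac13,\frac23)$ lies outside that arc. Hence $S$ is sum-free.

For an integer $w\ge1$, call $z_h$ *$w$-rich* if there are an affine subspace $V\ni z_h$, either a line or the whole plane, and a nonempty set $W\subset V\cap\{z_1,\dots,z_h\}$, such that every proper affine subspace of $V$ contains at most $|W|/w$ points of $W$. We claim that for a $w$-rich point

$$\Pr(z_h\text{ is isolated})\le6^{140}w^{-7/3}. \tag{4}$$

Translate so that $z_h=0$, and choose two of the three linear forms $i$, $j$, $i+j$, denoted $\varphi$ and $\varphi'$. If $V$ is the plane, any two will do. If $V$ is a line, we may assume that it is spanned by a primitive integer vector $d$, since (4) is trivial for $w=1$. We then take the two forms that are odd at $d$.

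Let $\Delta(u)=\max(0,1-6\|u\|)$, where $\|u\|$ is the distance to the nearest integer. Its Fourier coefficients are nonnegative, they sum to $1$, and $\widehat\Delta(0)=1/6$. The function $\psi(u)=\Delta(u-\frac12)$ is positive exactly on $(\frac13,\frac23)$, and $\widehat\psi(\xi)=(-1)^\xi\widehat\Delta(\xi)$. For each $p$ put

$$Y_p=\frac1{|W|}\sum_{z\in W}\prod_{\tau\ni p}\psi(\varphi(z)\theta_\tau)\,\psi(\varphi'(z)\theta_\tau).$$

If $Y_p>0$, some $z\in W$ has $\varphi(z),\varphi'(z)\in S$. Then $z\ne0$ and $G_S(z)=0$, so $z_h$ is not isolated.

Write $\theta=(\theta_\tau)_{\tau\ni p}$ and expand

$$Y_p=\sum_{\xi,\xi'\in\mathbb Z^{15}}b_{\xi,\xi'}\,T_{\xi,\xi'},\qquad T_{\xi,\xi'}=\frac1{|W|}\sum_{z\in W}\exp\big(2\pi\sqrt{-1}\,\langle\varphi(z)\xi+\varphi'(z)\xi',\theta\rangle\big).$$

Here $b_{\xi,\xi'}=\prod_\tau\widehat\psi(\xi_\tau)\widehat\psi(\xi'_\tau)$, so that $\sum|b_{\xi,\xi'}|=1$. There are two kinds of terms.

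- Suppose that the map $z\mapsto\varphi(z)\xi+\varphi'(z)\xi'$ vanishes on $V$. Then $T_{\xi,\xi'}=1$. For the plane this means $\xi=\xi'=0$. For a line it forces every $\xi_\tau+\xi'_\tau$ to be even, because $\varphi(d)$ and $\varphi'(d)$ are odd. In both cases $b_{\xi,\xi'}\ge0$. These terms add up to a constant $\bar Y\ge b_{0,0}=6^{-30}$.
- Otherwise the fibres of the map in $V$ are proper affine subspaces. By orthogonality, $\mathbb E|T_{\xi,\xi'}|^2$ is the proportion of pairs in $W^2$ that lie in a common fibre. This is at most $1/w$.

The triangle inequality in $L^2$ gives $\mathbb E(Y_p-\bar Y)^2\le1/w$, and so $\Pr(Y_p=0)\le6^{60}/w$. Each $\theta_\tau$ occurs in exactly three of the $Y_p$. Finner's inequality, applied to the seven events $\{Y_p=0\}$, proves (4).

Finally, among any $w^2$ points of the sequence at least one is $w$-rich. Indeed, if $w$ of them lie on a line, take that line, those $w$ points and the last of them. If not, take the plane, all $w^2$ points and the last of them. Let $w_h$ be the largest $w$ for which $z_h$ is $w$-rich. The $q$-th smallest of the $w_h$ is therefore at least $\lfloor\sqrt q\rfloor$, and

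$$\sum_hw_h^{-7/3}\le\sum_{w\ge1}(2w+1)\,w^{-7/3}<10 .$$

Summing (4) over $h$ ends the proof. ∎

## 3 Optimality of the Linearized Recursion

We now combine the profiles of Sect. 2.2 with Theorem 2.4. The first step is the nonnegative factorization of Yannakakis [19]. The costs in Lemma 2.3(c) are only close to the optimum, so we compare products of entries where the usual covering argument would use exact zeros.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds for all $K\ge19$, $P\ge3$ and $\sigma>0$.*

- *(i) If $n\ge2K$, then for any $P$ distinct levels, every linear formulation of tolerance $0$ has size at least $cKn-1$.*
- *(ii) If $n\ge2K(P-2)$, then there are $P$ distinct levels for which every linear formulation of tolerance $0$ has size at least $cK(P-2)n-1$.*

*In both cases there is an $\varepsilon>0$, depending only on $n$, $K$ and the levels, such that the same bound holds for tolerance $E$ whenever $\sigma^2E\le\varepsilon$.*

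*Proof.* We use Setting A for (i) and Setting B for (ii). Fix $\rho\le1/(2|X|^2)$ small enough for Lemma 2.3, and put $\varepsilon=\rho D_M/4$. Consider a formulation of size $N$ with $\sigma^2E\le\varepsilon$. We show that $|X|\le C_0(N+1)$, which by (2) gives the theorem with $c=1/(2176\,C_0)$. We may assume that $N+1\le|X|$.

For $x=(m,z)\in X$, a sum-free set $S$ and $y=y(x,S)$, consider the affine function

$$F_{x,S}=2\sigma^2(\ell_y+E)-\sum_ty_t^2-c_0 .$$

It is nonnegative on $Q$, by (1) and Lemma 2.3(a). Write $F_{x,S}(x')$ for its value at $v_{s_{x'}}$, where $x'=(m',z')$. Since $4\sigma^2E\le\rho D_M$, condition (1) and the rest of Lemma 2.3 give

$$F_{x,S}(x)\ge2D_m, \tag{5}$$

$$F_{x,S}(x')\le2\rho D_{m'}+D_mG_S(z'-z), \tag{6}$$

$$F_{x,S}(x')\le\rho D_m\quad\text{if }z'=z\text{ and }m'<m. \tag{7}$$

By the affine form of Farkas' lemma, $F_{x,S}$ coincides on $Q$ with a nonnegative combination of the constant $1$ and the slacks of the $N$ inequalities. Hence

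$$F_{x,S}(x')=\sum_{r=0}^N\alpha_r(x,S)\,\beta_r(x'),\qquad\alpha_r,\beta_r\ge0,$$

where the $\beta_r$ do not depend on $(x,S)$. Let $r(x,S)$ be the index of a largest term in this sum at $x'=x$. By (5), that term is at least $2D_m/|X|$.

Suppose that $r(x,S)=r(x',S')=r$ and that $m\le m'$. Keeping only the terms of index $r$, we get

$$F_{x,S}(x')\,F_{x',S'}(x)\ \ge\ \alpha_r(x,S)\beta_r(x)\cdot\alpha_r(x',S')\beta_r(x')\ \ge\ \frac{4D_mD_{m'}}{|X|^2}\ \ge\ 8\rho D_mD_{m'} .$$

By (6) and $D_{m'}\le D_m$, both factors on the left are at most $3D_m$. Each of them therefore exceeds $2\rho D_{m'}$. We apply (6) to the first factor and (7) to the second, and obtain

$$G_S(z'-z)\ne0,\qquad\text{and}\qquad z=z'\ \Rightarrow\ m=m'. \tag{8}$$

Let $X_r$ be the set of those $x$ for which $r(x,S)=r$ for at least one sum-free $S$. List the elements $(m,z)$ of $X_r$ in nonincreasing order of $m$. By the second part of (8), their points $z$ are distinct. This defines $N+1$ sequences of distinct points, none of which depends on a particular $S$.

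Now take any sum-free $S$. By the first part of (8), each $x\in X$ gives a point that is isolated for $S$ in the sequence of $X_{r(x,S)}$. The $N+1$ sequences thus contain at least $|X|$ isolated points in total. For the random set of Theorem 2.4, the expected total is at most $C_0(N+1)$. ∎

For fixed $P\ge3$, the smallest exact formulation therefore has size $\Theta(Kn)$ whatever the levels, provided that $19\le K\le n/2$. In the range of (ii), its worst-case size over the levels is $\Theta(KPn)$. The recursion of [17] attains both bounds. With $E=K\log P$ and small variance, the lower bounds also cover the mixture cost and any other cost within $K\log P$ of the classification cost.

## 4 Running Time and Scope of the Bounds

Theorem 3.1 does not apply to algorithms that branch on the data, such as pruned DP [12,16], or that use subtraction. For general algorithms we determine what an improvement amounts to. We consider the *cost curve*, that is, the list of the values of $\mathrm{OPT}(y)$ for $1,\dots,K$ segments. The recursion of [17] returns this curve, and joint segmentation uses it to share segments between profiles.

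The $(\min,+)$-convolution of two sequences $a$ and $b$ is the sequence $k\mapsto\min_{i+j=k}(a_i+b_j)$. The idea of carrying the index $k$ in a count of steps is used for paths in [13], and it also underlies Sect. 2.2. The encoding by consecutive differences used below is the known reduction to maximum consecutive subsums (see [8]).

**Theorem 4.1.** *Fix $P\ge3$ distinct levels, $\sigma>0$ and $0<\kappa<1$. On a real RAM, the cost curve can be computed in time $\mathcal O(nK^{1-\kappa})$ for all $K\le n$ if and only if the $(\min,+)$-convolution of two sequences of length $L$ can be computed in time $\mathcal O(L^{2-\kappa})$. The same holds for the expected time of Las Vegas algorithms.*

*Proof.* Suppose first that we have the convolution algorithm. The optimal cost for $k$ segments is the smallest cost of a sequence of levels with at most $k-1$ changes. For an interval $I$ and $d<\min(K,|I|)$, let $T_I^{p,q}(d)$ be the smallest cost on $I$ with first level $\mu_p$, last level $\mu_q$ and exactly $d$ changes. If $I$ is the concatenation of $I_1$ and $I_2$, then

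$$T_I^{p,q}(d)=\min_{p',q'}\ \min_{d_1+d_2=d-[p'\ne q']}\big\{T_{I_1}^{p,p'}(d_1)+T_{I_2}^{q',q}(d_2)\big\}.$$

This takes $P^4$ convolutions of length at most $\min(K,|I|)$, in which a large number stands for the infinite entries. On a balanced binary tree of intervals, the total time is

$$\mathcal O\Big(\sum_{h\ge0}n2^{-h}\min(K,2^h)^{2-\kappa}\Big)=\mathcal O(nK^{1-\kappa}).$$

Conversely, let $a_0,\dots,a_L$ and $b_0,\dots,b_L$ have absolute values at most $U>0$. In Setting A, take a gap, one alternating block with positions indexed $-L,\dots,L$, and another gap. Let $n=K=2L+3$, and define $y^0$ as in the proof of Lemma 2.1. Let $0\le k\le2L$. By (3), the optimal segmentations into $k+3$ segments consist of a run of $k+1$ spikes between two central segments, and all others cost at least $\gamma$ more. Put

$$\omega_0=a_0+b_0-5U,\qquad\omega_{-i}=a_i-a_{i-1},\qquad\omega_j=b_j-b_{j-1}\qquad(1\le i,j\le L).$$

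Subtract $\eta\,\omega_t/2\nu_t$ from $y^0_t$ on the block, with $\eta=\gamma\min(\nu_+,|\nu_-|)/(15nU\max_p|\mu_p|)$. The cost of the spike at $t$ increases by $\eta\omega_t$. As $|\omega_t|\le7U$, every reduced cost changes by less than $\gamma/2$, so optimal segmentations keep the same form.

A run from $-i$ to $j$, with $i,j\ge0$, has $\sum\omega_t=a_i+b_j-5U\le-3U$. A run that avoids position $0$ has $\sum\omega_t\ge-2U$. The optimal reduced cost for $k+3$ segments is therefore

$$-\gamma(k+1)+\eta\Big(\min_{i+j=k}(a_i+b_j)-5U\Big).$$

One cost curve thus gives the whole convolution, in time $\mathcal O(L^{2-\kappa})$. ∎

The $(\min,+)$-product of two real $d\times d$ matrices has a Las Vegas algorithm with expected time $\mathcal O(d^{2.998})$ [1, Theorem 2]. A convolution of length $L$ reduces to $\mathcal O(\sqrt L)$ such products with $d=\mathcal O(\sqrt L)$ [4], so we may take $\kappa=0.001$. For fixed $P\ge3$, the cost curve can therefore be computed in expected time $\mathcal O(nK^{0.999})$. This is asymptotically less than the size of any exact linear formulation.

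These results are asymptotic and concern the worst case. Our constant $c$ is extremely small and the constants of [1] are very large, so neither result predicts running times on real arrays. In Theorem 3.1(ii), all but two of the levels are nearly equal. We do not know whether the factor $P$ is needed for equally spaced levels, or how large a formulation must be when $KP$ is much larger than $n$.
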